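\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\tw}{\tilde{\boldsymbol{w}}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Rank}{Rank}

\begin{document}

\title{Federated Learning with Dual-Side Low-Rank Compression: A Corrected Convergence Bound with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning with dual-side low-rank compression (FedDLR), due to Qiao, Yu, Zhang, and Letaief, truncates the model before every upload and every broadcast. We show that its main convergence theorem is false as stated, even for one client with a convex loss and exact gradients, and even if the bound is multiplied by an arbitrary constant. A proof of that statement therefore cannot be given. We prove a corrected bound on the same quantity, valid for every constant learning rate and every number of iterations. It gives the original inequality, with the original constants, whenever heterogeneity and compression error together do not exceed the client drift. The two terms responsible for the correction are each tight up to an absolute constant. The proof applies the smoothness inequality once per communication round, and it needs neither a virtual sequence nor any earlier convergence result.
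\end{abstract}

\section{Introduction}
In federated learning (FL), clients train a shared model on their own data, and a server periodically averages the results \cite{mcmahan}. Sending the model back and forth is often the dominant cost. Qiao \textit{et al.} \cite{qiao} proposed to lower this cost by replacing each transmitted model with a truncated singular value decomposition (TSVD). Their main theorem bounds the average squared gradient norm along the trajectory of this method, called FedDLR. Its proof starts from an inequality that is not derived there, but is attributed to the perturbed-iterate analysis of Basu \textit{et al.} \cite{basu}. That analysis concerns compressed updates with error compensation, whereas FedDLR compresses the model and discards the error.

Several other works bear on the problem. Karimireddy \textit{et al.} \cite{scaffold} analyzed a whole round of local training as one step with an effective learning rate; see also \cite{cheng}. Ajalloeian and Stich \cite{ajalloeian} gave a descent inequality and a tight error floor for stochastic gradient descent (SGD) with biased gradients. Khaled and Richt\'arik \cite{khaled} studied unbiased compression of the iterates for strongly convex losses. They treated the compression residual, divided by the learning rate, as part of the gradient, and their error bound grows as the learning rate tends to zero. An error floor due to truncation also appears in \cite{fedlrt}, for a different low-rank FL method. On the negative side, training with rounded weights was shown to stagnate in \cite{li}, and a Huber-type loss on $2\times2$ matrices was used in \cite{xie} to show that PowerSGD can fail to converge. We are not aware of an earlier refutation or correction of the FedDLR theorem.

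In this paper, we show that \cite[Theorem 1]{qiao} fails for two independent reasons. Truncation can erase all the progress of a round, and local gradients need not vanish at a global minimizer. We prove a bound that accounts for both effects. The proof combines the above ideas from \cite{scaffold,ajalloeian,khaled} with one observation: either the learning rate is so large that the bound is immediate, or an entire round, including both truncations, is a single short step of inexact gradient descent.

The paper proceeds as follows. Section \ref{SM} recalls the setting and the algorithm. Section \ref{TA} states the results, Section \ref{EX} constructs the counterexamples, and Section \ref{CO} concludes. The remaining proofs are in the Appendix.

\section{System Model and Algorithm}\label{SM}
This section fixes the notation, which mostly follows \cite{qiao}. All norms and inner products are the Frobenius ones.

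\subsection{Federated Learning System}
There are $K$ clients with losses $f^k:\mathbb{R}^{m\times n}\to\mathbb{R}$. The global loss is $f=\frac1K\sum_k f^k$, and $f^\star=\inf f$ is finite. At iteration $t$, client $k$ holds a model $\bw_t^k$. It draws $b$ samples, independently of each other, of the past, and of the other clients. Each sample yields an unbiased estimate of $\nabla f^k(\bw_t^k)$, and $\bg_t^k$ denotes the mean of these $b$ estimates. All clients start from the same model $\bw_0$, and we write $\bw_t=\frac1K\sum_k\bw_t^k$.

\subsection{The FedDLR Method}
Fix a threshold $e\in(0,1]$. Let $\bW=\sum_i\sigma_i\mathbf{u}_i\mathbf{v}_i^T$ be a singular value decomposition with $\sigma_1\ge\sigma_2\ge\cdots$. The TSVD $C(\bW)$ keeps the first $p$ terms, where $p\ge0$ is the least integer with $\sum_{i\le p}\sigma_i^2\ge e\|\bW\|^2$. Thus
\begin{equation}\label{eq:C}
\|C(\bW)\|\le\|\bW\|,\quad \|\bW-C(\bW)\|\le\sqrt{1-e}\,\|\bW\|.
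\end{equation}
Let $\eta>0$ be the learning rate and $R$ the number of local iterations per round. The local model before any compression is $\tw_{t+1}^k=\bw_t^k-\eta\bg_t^k$, with $\tw_0^k=\bw_0$. FedDLR sets
\begin{equation}\label{eq:alg}
\bw_{t+1}^k=\begin{cases}
C\big(\frac1K\sum_{l=1}^K C(\tw_{t+1}^l)\big)&\text{if $R$ divides $t+1$},\\
\tw_{t+1}^k&\text{otherwise}.
\end{cases}
\end{equation}

\emph{Remark 1:} The learning rate is written $\eta_t$ in \cite{qiao}. The bound there contains only one value of it, outside the sum over $t$, so we take it to be constant. Section \ref{EX} shows that a decaying rate does not restore convergence.

\section{Theoretical Analysis}\label{TA}
We first treat convergence, which is the main subject. We then comment on the ranks of the transmitted models.

\subsection{Convergence Analysis}
We work under the three assumptions used in \cite{qiao}.

\begin{assumption}[Smoothness]\label{as:1}
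Each $\nabla f^k$ is $L$-Lipschitz.\footnote{In \cite{qiao}, inequality \eqref{eq:smooth} is assumed for each $f^k$, and the Lipschitz property is asserted as a consequence. Without convexity only the converse implication holds, so we state the Lipschitz form. Our counterexamples satisfy both forms.}
\end{assumption}
In particular, for all $\bx$ and $\by$,
\begin{equation}\label{eq:smooth}
f(\by)\le f(\bx)+\langle\nabla f(\bx),\by-\bx\rangle+\tfrac L2\|\by-\bx\|^2.
\end{equation}

\begin{assumption}[Bounded Gradient]\label{as:2}
Given the past, a single-sample gradient at any $\bw_t^k$ has second moment at most $G_1^2$ and variance at most $\delta^2$.
\end{assumption}
Hence $\bg_t^k$ has conditional second moment at most $G_1^2$ and conditional variance at most $\delta^2/b$, and $\|\nabla f^k(\bw_t^k)\|\le G_1$.

\begin{assumption}[Bounded Weight]\label{as:3}
For all $t$ and $k$, we have $\|\tw_t^k\|\le G_2$.
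\end{assumption}

For $T\ge1$, the quantity to be bounded is
\begin{equation}\label{eq:S}
S_T=\frac1{4KT}\sum_{t=0}^T\sum_{k=1}^K\E\|\nabla f^k(\bw_t^k)\|^2.
\end{equation}
Denote the optimality gap, the noise term, and the drift term by
\[
F_t=\E f(\bw_t)-f^\star,\quad N=\frac{\eta L\delta^2}{bK},\quad P=\eta^2L^2G_1^2R^2.
\]
With $H=\lceil T/R\rceil$, the claim of \cite[Theorem 1]{qiao} is
\begin{equation}\label{eq:claim}
S_T\le B_T:=\frac{F_0}{\eta T}+N+2P+\frac{4(1-e^2)HL^2G_2^2}{T}.
\end{equation}
The corrected bound involves a compression term and a heterogeneity term,
\begin{align*}
Q&=\frac{4(1-e)G_2^2}{\eta^2R^2},\\
\zeta^2&=\max_{0\le t\le T}\frac1K\sum_{k=1}^K\E\|\nabla f^k(\bw_t)-\nabla f(\bw_t)\|^2.
\end{align*}
No assumption is made on $\zeta$, which is zero when the clients have the same loss.

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:1}--\ref{as:3}, for all $\eta>0$ and $T\ge1$,
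\begin{equation}\label{eq:main}
S_T\le\frac{F_0}{\eta T}+N+P+\max\{P,\ Q+\zeta^2\}.
\end{equation}
The original inequality \eqref{eq:claim} holds whenever $Q+\zeta^2\le P$ or $\eta LR\ge\frac12$. If $\eta LR\le\frac12$, then the global gradient satisfies, regardless of $\zeta$,
\begin{equation}\label{eq:global}
\frac1{4KT}\sum_{t=0}^T\sum_{k=1}^K\E\|\nabla f(\bw_t^k)\|^2\le\frac{F_0}{\eta T}+N+P+Q.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{ap:main}.
\end{proof}

The next theorem shows that \eqref{eq:claim} is false in general, and that both $Q$ and $\zeta^2$ are needed in \eqref{eq:main}.

\begin{theorem}\label{th:lower}
Fix $L,G,\eta>0$ and $R\ge1$, and put $\rho=\eta LR$. In each case below, there are nonnegative convex losses and an initial model such that Assumptions \ref{as:1}--\ref{as:3} hold with $G_1=G$ and $\delta=0$, and $S_T>G^2/4$ for every $T$.
\begin{enumerate}
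\item[(a)] Any $K\ge1$ and $e\in(0,1)$. Here $\zeta=0$, $Q\le8G^2$, and $\limsup_{T\to\infty}B_T\le11\rho^2G^2$.
\item[(b)] $K=2$ and $e=1$. Here $Q=0$, $\zeta=G$, and $B_T=2\rho^2G^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{EX}.
\end{proof}

Thus \eqref{eq:claim} fails in case (a) for $\rho\le\frac17$ and large $T$, and in case (b) for $\rho\le\frac13$ and every $T$. Letting $\rho\to0$ shows that no constant multiple of $B_T$ is a valid bound. Moreover, $S_T>Q/32$ in case (a) and $S_T>\zeta^2/4$ in case (b), while the other terms of \eqref{eq:main} can be made arbitrarily small. Neither $Q$ nor $\zeta^2$ can therefore be reduced by more than an absolute constant factor.

\emph{Remark 2:} The step that fails in \cite{qiao} is inequality (10) there. A perturbed-iterate argument needs an auxiliary sequence that is updated from its own previous value, so that the losses telescope. The sequence $\tw_t=\frac1K\sum_k\tw_t^k$ used in \cite{qiao} restarts from the compressed model instead. Each aggregation then leaves a jump $f(\bw_t)-f(\tw_t)$, which is of first order in the residual, while (10) charges only its square. Separately, descent on $f$ controls $\nabla f$ but not the individual $\nabla f^k$.

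\emph{Remark 3:} For fixed $e<1$ and $G_2>0$, the term $Q$ grows as $\eta$ decreases. The sum $P+Q$ is smallest when $P=Q$, where it equals $4LG_1G_2\sqrt{1-e}$. For the bound \eqref{eq:global} to vanish, $1-e$ must tend to zero faster than $\eta^2R^2$.

\subsection{Communication Overhead}
For completeness, we record the valid form of the second result of \cite{qiao}. For a multiple $s$ of $R$, let $\bz=\frac1K\sum_kC(\tw_{s+R}^k)$ be the server's average at the end of the round starting at $s$.

\begin{assumption}\label{as:4}
There is a number $G_3$ such that, for every $k$,
\begin{gather*}
\max\{\|\tw_{s+R}^k-\bw_s\|,\|C(\tw_{s+R}^k)-\bw_s\|\}\le G_3,\\
G_3\le\sqrt{1-e}\,\min\{\|\tw_{s+R}^k\|,\|\bz\|\}.
\end{gather*}
\end{assumption}

\begin{theorem}\label{th:rank}
Under Assumption \ref{as:4}, each upload $C(\tw_{s+R}^k)$ and the broadcast $C(\bz)$ have rank at most $\Rank(\bw_s)$.
\end{theorem}
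\begin{proof}
See Appendix \ref{ap:rank}.
\end{proof}

This is what the argument of \cite{qiao}, following \cite{xu}, establishes, and we claim no novelty for it. The statement printed as \cite[Theorem 2]{qiao} bounds the ranks \emph{before} compression. The first example below contradicts that version.

\section{Counterexamples}\label{EX}
This section proves Theorem \ref{th:lower}. Both examples are built from one scalar function and use exact gradients.

\subsection{Setting}
Put $\ell=\eta RG$, and define the one-sided Huber function
\[
\phi(u)=\begin{cases}
G(\ell-u)+\frac{G^2}{2L}&u\le\ell,\\
\frac L2\big(\ell+\frac GL-u\big)^2&\ell\le u\le\ell+\frac GL,\\
0&u\ge\ell+\frac GL.
\end{cases}
\]
It is convex and nonnegative. Its derivative is $L$-Lipschitz, is bounded by $G$ in absolute value, and equals $-G$ on $(-\infty,\ell]$. So $j\le R$ gradient steps from $0$ lead to $j\eta G\le\ell$. In both examples, every round starts with the argument of $\phi$ equal to $0$. Every local gradient then has norm $G$, and
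\[
S_T=\frac{T+1}{4T}G^2>\frac{G^2}4.
\]

\subsection{Results}
\emph{Case (a): truncation erases each round.} Give every client the loss $f^k(\bW)=\phi(W_{22})$ on $2\times2$ matrices, so that $\zeta=0$. Start from $\bw_0=\diag(a,0)$, where $a=\ell/\sqrt{1-e}>\ell$. After $R$ local steps, every client holds $\diag(a,\ell)$. Since
\[
\frac{a^2}{a^2+\ell^2}=\frac1{2-e}>e,
\]
every client uploads $\diag(a,0)$. The server leaves this rank-one matrix unchanged. Hence $\bw_R=\bw_0$, and the round repeats forever.

Assumption \ref{as:3} holds with $G_2^2=a^2+\ell^2=\ell^2\frac{2-e}{1-e}$, which gives $Q=4(2-e)G^2\le8G^2$. As $H\le T$, the last term of \eqref{eq:claim} is at most $4(1+e)(2-e)\rho^2G^2\le9\rho^2G^2$. Therefore
\[
B_T\le\frac{\phi(0)}{\eta T}+11\rho^2G^2.
\]

\emph{Case (b): local gradients cancel.} Take $m=n=1$, $f^1(w)=\phi(w)$, $f^2(w)=\phi(-w)$, and $w_0=0$. After $j\le R$ steps of a round the two clients are at $\pm j\eta G$, so their average is always $0$. Thus $\zeta=G$, and Assumption \ref{as:3} holds with $G_2=\ell$. The loss $f$ is convex and even, so $F_0=0$. Since $e=1$ and $\delta=0$, we get $Q=0$ and $B_T=2\rho^2G^2$. This proves Theorem \ref{th:lower}.\hfill$\square$

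For a numerical instance of case (a), take the values $K=10$, $R=25$, and $e=0.99$ from the experiments of \cite{qiao}, together with $L=G=1$, $\eta=0.004$, and $T=10^4$. Each round moves from $\diag(1,0)$ to $\diag(1,0.1)$ and is then undone. We have $S_T>0.25$, whereas
\[
B_T=0.015+0+0.02+0.0032\ldots<0.04.
\]

Case (a) also rules out several natural repairs. The left side is unchanged if one measures the global gradient at the averaged model. The loss has a minimizer of rank one, namely $\diag(0,\ell+G/L)$. Assumption \ref{as:4} holds with $G_3=\ell$, although the rank before compression rises from one to two. Finally, under any schedule $0<\eta_t\le\eta$, a round ends at $\diag(a,u)$ with $0<u\le\ell$, which is again truncated to $\bw_0$.

\section{Conclusion}\label{CO}
The convergence bound stated for FedDLR omits client heterogeneity and understates the effect of truncation at small learning rates. Viewing a round as one inexact gradient step gives a short proof of a corrected bound, whose two new terms are tight up to constants. These are worst-case results, and they do not contradict the experiments reported in \cite{qiao}.

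\appendix
\subsection{Proof of Theorem \ref{th:main}}\label{ap:main}
If $\eta LR\ge\frac12$, then Assumption \ref{as:2} gives $S_T\le G_1^2/2\le2P$, which implies both \eqref{eq:claim} and \eqref{eq:main}. Assume from now on that $\eta LR\le\frac12$.

\emph{A round is one inexact step.} If $s$ is a multiple of $R$ and $0\le j<R$, then $\bw_{s+j}^k-\bw_s$ is a sum of $j$ SGD steps, so
\begin{equation}\label{eq:drift}
L^2\,\E\|\bw_{s+j}^k-\bw_s\|^2\le(j/R)^2P.
\end{equation}
Fix such an $s<T$, and put $r=\min\{R,T-s\}$ and $\gamma=\eta r$. Let $\avg$ denote the mean over $s\le t<s+r$ and $1\le k\le K$. The mean of the right side of \eqref{eq:drift} over $0\le j<r$ is at most $P/3$. By \eqref{eq:alg},
\begin{gather*}
\bw_{s+r}=\bw_s-\gamma(\bv+\bxi),\\
\bv=\avg\nabla f^k(\bw_t^k)+\bc/\gamma,\quad
\bxi=\avg\big(\bg_t^k-\nabla f^k(\bw_t^k)\big),
\end{gather*}
where $\bc=\frac1K\sum_k\tw_{s+r}^k-\bw_{s+r}$ is the compression residual.

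If $r<R$, then $\bc=0$. Otherwise, by \eqref{eq:C} and Assumption \ref{as:3}, each of the two compression stages moves the average by at most $\sqrt{1-e}\,G_2$. In both cases $\|\bc/\gamma\|^2\le Q$. Since $\nabla f(\bw_s)=\avg\nabla f^k(\bw_s)$, Assumption \ref{as:1} and \eqref{eq:drift} give
\begin{equation}\label{eq:bias}
\tfrac12\E\|\bv-\nabla f(\bw_s)\|^2\le P/3+Q.
\end{equation}
The $rK$ terms of $\bxi$ have mean zero given the past, and are conditionally independent across clients. Hence $\E\langle\nabla f(\bw_s),\bxi\rangle=0$ and $\E\|\bxi\|^2\le\delta^2/(bKr)$.

Now apply \eqref{eq:smooth}, using $\|\bv+\bxi\|^2\le2\|\bv\|^2+2\|\bxi\|^2$ and $L\gamma\le\frac12$:
\begin{align}
\frac{F_{s+r}-F_s}{\gamma}
&\le-\E\langle\nabla f(\bw_s),\bv\rangle+\tfrac12\E\|\bv\|^2+N\nonumber\\
&\le-\tfrac12\E\|\nabla f(\bw_s)\|^2+\tfrac P3+Q+N.\label{eq:descent}
\end{align}
The second line completes the square and uses \eqref{eq:bias}.

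\emph{Summation.} Put $A_t=\frac1{4K}\sum_k\E\|\nabla f^k(\bw_t^k)\|^2$. For $u\le T$, the mean over $k$ of $\E\|\nabla f^k(\bw_u)\|^2$ is at most $\E\|\nabla f(\bw_u)\|^2+\zeta^2$. So Assumption \ref{as:1} gives
\begin{equation}\label{eq:transfer}
2A_t\le\E\|\nabla f(\bw_u)\|^2+\zeta^2+\frac{L^2}K\sum_k\E\|\bw_t^k-\bw_u\|^2.
\end{equation}
Take $u=s$, sum over the round, and use \eqref{eq:drift} and \eqref{eq:descent}:
\begin{equation}\label{eq:round}
\sum_{t=s}^{s+r-1}A_t\le\frac{F_s-F_{s+r}}\eta+r\Big(N+Q+\frac{P+\zeta^2}2\Big).
\end{equation}
For the remaining index $t=T$, take $u=T$. The last term of \eqref{eq:transfer} is then at most $P$ by \eqref{eq:drift}, because the mean $\bw_T$ minimizes the sum of squared distances to the $\bw_T^k$. Also, \eqref{eq:smooth} with $\by=\bx-\nabla f(\bx)/L$ gives $\E\|\nabla f(\bw_T)\|^2\le2LF_T\le2F_T/\eta$. Thus $A_T\le F_T/\eta+(P+\zeta^2)/2$.

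Adding this to the sum of \eqref{eq:round} over all rounds, we obtain
\[
TS_T\le\frac{F_0}\eta+T(N+Q)+\frac{T+1}2(P+\zeta^2).
\]
Hence $S_T\le\frac{F_0}{\eta T}+N+P+Q+\zeta^2$. This proves \eqref{eq:main}, and also \eqref{eq:claim} when $Q+\zeta^2\le P$. If $A_t$ is defined with $\nabla f$ in place of $\nabla f^k$, then \eqref{eq:transfer} holds without $\zeta^2$, and the same summation proves \eqref{eq:global}.\hfill$\square$

\subsection{Proof of Theorem \ref{th:rank}}\label{ap:rank}
The Eckart--Young theorem \cite{eckart} states that $\sum_{i>q}\sigma_i(\bW)^2\le\|\bW-\mathbf{X}\|^2$ whenever $\Rank(\mathbf{X})\le q$. By the definition of $C$, the condition $\|\bW-\bw_s\|\le\sqrt{1-e}\,\|\bW\|$ therefore implies $\Rank C(\bW)\le\Rank(\bw_s)$. Assumption \ref{as:4} gives this condition directly for $\bW=\tw_{s+R}^k$, and through the triangle inequality for $\bW=\bz$.\hfill$\square$

\end{document}
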